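# Induction without a finite target: the shortest axioms learn Π₁ truth at rate 1/n

Claude

*Autonomous unpublished manuscript*

**Abstract:** An inductive-deductive system receives random statements and adopts the shortest consistent axioms that prove them. The usual guarantees for this rule are proportional to a description length. They yield no uniform rate when the target theory has no finite description.

We study one such target, the set of true Π₁ sentences. For any notation in which numerals cost one bit per binary digit, the expected error after n examples is at most C/n, with one constant C for all distributions. The reason is that any finite set of Π₁ truths has boundedly many shortest axiomatizations, and boundedly many of the examples determine them.

More generally, take an optimal notation and an enumerable class of statements closed under conjunction and disjunction. Then either the shortest axioms have distribution-free error O(1/n), or every learner has worst-case error 1.

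**Key words:** Induction, Incompleteness, Minimum Description Length

## 1 Introduction

Baskiotis, Sebag & Teytaud (2007), hereafter BST, analyse systems that extend an essentially undecidable theory on the basis of random examples. Choosing the shortest adequate axioms works well when the target has a finite description. Without that assumption, they show that any method can be made arbitrarily slow. Their bad targets are branches in a tree of mutually incompatible theories, selected against the learner.

Gödel's theorem supplies an infinite target that nobody selects: the true statements of the form "this program never halts" or "this Diophantine equation has no solution". These are the true Π₁ sentences. No consistent effective theory proves them all, and finitely axiomatized theories shatter arbitrarily large sets of them. This paper asks how fast the shortest axioms learn this target.

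**Formalisation.** The base theory $\mathfrak Z$ is consistent, recursively enumerable (r.e.), and contains Peano arithmetic PA, possibly through a fixed interpretation. Except in Theorem 5, Corollary 4 and Appendix A.1, it is also *1-consistent*: it proves no false Σ₁ sentence.

A *notation* is a uniformly r.e. family of axiom sets $T_p$, indexed by binary strings $p$ called *descriptions*. We write $p\vdash e$ for $\mathfrak Z+T_p\vdash e$, and call $p$ *consistent* if $p\nvdash\bot$. We say that $p$ *describes* any set equivalent to $T_p$ over $\mathfrak Z$, and require every finite set to have a description.

Examples $\mathfrak E_n=\{e_1,\dots,e_n\}$ are drawn independently from a distribution $M$ whose support is consistent with $\mathfrak Z$. The methods of BST are the following:

- *deduction* and *pruned-deduction* keep a subset of the examples, and both generate the theory $\mathfrak Z+\mathfrak E_n$;
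- *induction-deduction* returns the shortest consistent description $A_n$ that proves $\mathfrak E_n$, with ties broken lexicographically.

As in their Sections 3 and 4, the methods have an oracle for provability.

**Goals of the study.** The loss of a description is $L(p)=M\{e: p\nvdash e\}$. For consistent $p$, this is the sum of BST's relative incompleteness and falsity. We study $L_n=L(A_n)$ and the length $|A_n|$. BST also suggest evaluating the many theories that fit the same data, in connection with Quine's underdetermination thesis. We therefore count the nearly shortest ones and bound their loss.

A learner designed for Π₁ truth could reach rate 1/n easily, by using its oracle to list all such truths up to the longest example. The question concerns the generic rule. That rule is not told what the target is, and nothing rewards it for proving an unseen statement.

**Related work.** The Occam bound of Blumer *et al.* (1987) has the form "description length divided by n". Recent bounds for the shortest interpolating program (Manoj & Srebro, 2023) also involve the length of the output or of a reference program. In our setting these lengths can grow arbitrarily fast with n. The universal rates of Bousquet *et al.* (2021) concern the best learner for a class, with constants that depend on the distribution. To our knowledge, no distribution-free bound for the shortest axioms on Π₁ truth was known.

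Several ingredients are borrowed. Chaitin (1974) showed that about $m$ bits of axioms settle all halting problems of size $m$. Bienvenu *et al.* (2014, Theorem 7) give a version for Π₁ sentences, and part 1 of our Theorem 1 rests on the same idea. A string has boundedly many shortest programs (Chaitin, 1976), and a string with many finite models has a simpler one (Vereshchagin & Vitányi, 2004).

Lemma 3 is an analogue of these last two facts for theories. The new difficulty is that consistent theories cannot be enumerated. We overcome it by a vote, related to the proof of Theorem 3 in Bienvenu *et al.* The probabilistic step is sample compression with side information (Littlestone & Warmuth, 1986), retaining one maximal example as in Ben-David *et al.* (2019).

**Overview of the paper.** Section 2 proves that Π₁ data have few shortest axiomatizations. Section 3 derives the rate, shows that it is sharp, and compares it with deduction. Section 4 determines which other classes of statements behave in the same way. Section 5 shows that an assumption on the notation is needed. Background is in Appendix A and proofs are in Appendix B.

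## 2 Formal background

We write $\log$ for the binary logarithm. A notation is called

- *tight* if, for each formula $\varphi(v)$, the sentence $\varphi(\bar k)$ has a description of length at most $\log(k+1)+O(1)$;
- *optimal* if, for each uniformly r.e. family $(V_x)_{x\in\{0,1\}^*}$, the set $V_x$ has a description of length at most $|x|+O(1)$.

The constants may depend on the formula or the family. Optimal notations are tight, and a universal programming language provides one.

Tightness requires neither compression nor axiom schemas. For example, write a formula in Polish notation with a fixed binary code for its symbols. Then append the binary digits of a number to be substituted for its free variable. Ill-formed strings describe $\{\bot\}$.

In Sections 2 and 3 the notation is tight. The constants $a,a',b,C$ depend only on it and on $\mathfrak Z$.

Let $c(S)$ be the least length of a consistent description proving the set $S$, and put $c(e)=c(\{e\})$. For an integer $t\ge0$, the solutions within $t$ bits of the shortest form the set
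$$\mathrm{Sol}_t(S)=\{p \text{ consistent}:\ p\vdash S,\ |p|\le c(S)+t\}.$$

**Theorem 1:** *There are constants $a,b$ such that every nonempty finite set $S$ of true Π₁ sentences satisfies the following (see Appendix B.1).*

1. $\max_{e\in S}c(e)\le c(S)\le\max_{e\in S}c(e)+a$.
2. $|\mathrm{Sol}_t(S)|\le b\,(t+1)^2\,2^t$ *for all $t$.*
3. *Some $S_0\subseteq S$ with at most $b$ elements has $\mathrm{Sol}_0(S_0)=\mathrm{Sol}_0(S)$.*

Thus, whatever the number and complexity of the observations, at most $b$ theories tie for simplest, and $b$ observations suffice to single them out.

**Corollary 1:** *On any sequence of true Π₁ sentences, random or not, there are at most $b(|A_n|+1)$ indices $1\le i<n$ with $A_i\nvdash e_{i+1}$.*

**Proof:** Each such index moves the output strictly forward in length-lexicographic order. If length $m$ first occurs at time $i$, then all outputs of length $m$ belong to $\mathrm{Sol}_0(\mathfrak E_i)$. □

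Counting all descriptions would only give a bound exponential in $|A_n|$.

## 3 The Π₁ case

In this section $M$ is any distribution on true Π₁ sentences, computable or not. This also covers Π₁ sentences presented with their truth values, since the negation of a false one is a theorem of $\mathfrak Z$.

**Theorem 2:** *Let $L_{n,t}=\max\{L(p):p\in \mathrm{Sol}_t(\mathfrak E_n)\}$. There are constants $C,a'$ such that the following hold for all $n\ge1$ and $t\ge0$ (see Appendix B.2).*

1. **Tail bound:** *for every $M$ and $0<\epsilon<1$,*
$$P(L_{n,t}>\epsilon)\le b\,(t+1)^2\,2^t\,\bigl(1+(n-1)\epsilon\bigr)(1-\epsilon)^{n-1}.$$
2. **Convergence rate:** *for every $M$,*
$$\mathbb E L_{n,t}\le\frac{t\ln2+C\log(t+2)}{n},\qquad\text{and in particular}\qquad \mathbb EL_n\le \frac Cn .$$
3. **Sharpness:** *for each integer $0\le j\le t-a'$, there is an $M$ such that $L_{n,t}\ge1-2^{-(t-a'-j)/n}$ with probability at least $1-\exp(-2^j)$.*

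This is the Occam bound with the length of a theory replaced by its *excess* over the shortest length. The first $c(\mathfrak E_n)$ bits have no statistical cost.

**Corollary 2:** *If $t_n/n\to\tau\in(0,\infty)$, then $\sup_M\mathbb EL_{n,t_n}\to1-2^{-\tau}$.*

**Proof:** The bound of part 1 tends to 0 for each $\epsilon>1-2^{-\tau}$. For the converse, use part 3 with $j=\lfloor\sqrt n\rfloor$. □

BST's Corollary 8 shows that $|A_n|$ can diverge. We can locate it. Let $K(\epsilon)$ be the least length of a consistent description with loss at most $\epsilon$.

**Corollary 3:** *With probability at least $1-\delta$, we have $K(L_n)\le|A_n|\le K(\delta/n)+a$.*

**Proof:** The first inequality holds by definition. Also $M\{e:c(e)>K(\delta/n)\}\le\delta/n$, since a description attaining $K(\delta/n)$ proves none of these sentences. Apply a union bound and part 1 of Theorem 1. □

The rate 1/n cannot be improved for any single distribution that needs infinitely many bits of axioms.

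**Theorem 3:** *If some consistent description proves the support of $M$, then $\mathbb EL_n$ tends to 0 exponentially fast. Otherwise $\frac15\le\limsup_n n\,\mathbb EL_n\le C$ (see Appendix B.3).*

A natural instance of the second case is $M_*$, the universal semimeasure conditioned on the true Π₁ sentences (Appendix A.2). On this distribution, deduction is slower than every computable rate.

**Theorem 4:** *Let $D_n$ be the expected loss of deduction, or of pruned-deduction, under $M_*$. Then $D_n/r(n)\to\infty$ for every computable nonincreasing sequence of positive rationals $r(n)\to0$ (see Appendix B.4).*

## 4 The general case

Let $\Gamma$ be an r.e. set of sentences that contains $\bot$ and is closed under $\wedge$ and $\vee$. Its *width* is the supremum of the sizes of families in $\Gamma$ whose members are each consistent with $\mathfrak Z$ and pairwise incompatible over $\mathfrak Z$.

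**Theorem 5:** *Let $\mathfrak Z$ be consistent and the notation optimal. Let $M$ range over the distributions on $\Gamma$ whose support is consistent with $\mathfrak Z$ (see Appendix B.5).*

1. *If $\Gamma$ has finite width, parts 1 and 2 of Theorem 2 hold, with constants depending also on $\Gamma$. In particular $\sup_M\mathbb EL_n=O(1/n)$.*
2. *If $\Gamma$ has infinite width, every method that outputs consistent theories has $\sup_M\mathbb EL_n=1$ for every $n$.*

On these classes, induction-deduction therefore has a distribution-free rate whenever any method has one.

**Corollary 4:** *Let $\mathfrak Z$ be consistent and the notation tight. The expected loss of induction-deduction tends to 0 uniformly over Π₁ distributions consistent with $\mathfrak Z$ if and only if $\mathfrak Z$ is 1-consistent.*

**Proof:** One direction is Theorem 2. If $\mathfrak Z$ is not 1-consistent, then Π₁ has infinite width by Lemma 2. Part 2 of Theorem 5 applies, since its proof does not use the notation. □

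The guarantee thus holds over PA and fails over PA + ¬Con(PA).

The examples in part 2 of Theorem 5 may be false sentences. Requiring them to be true does not extend Theorem 2, even slightly beyond Π₁.

**Theorem 6:** *For every notation and every sequence $a_n\to0$, there is a distribution on true sentences $\pi\vee\sigma$, with $\pi\in\Pi_1$ and $\sigma\in\Sigma_1$, such that $\mathbb EL_n\ge a_n$ for infinitely many $n$ (see Appendix B.6).*

## 5 Notations: the cost of an unbounded overhead

One might expect Theorem 2 to hold for every nearly optimal notation. In fact an arbitrarily slowly growing computable overhead can destroy it.

**Theorem 7:** *Let $(T_p)$ be optimal, and let $g:\mathbb N\to\mathbb N$ be computable, nondecreasing and unbounded. There is a second notation with the following properties (see Appendix B.7).*

1. *Each $T_p$ has a description of length $|p|+g(|p|)+1$.*
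2. *There is an infinite set $W$ of true Π₁ sentences such that, on any sample from $W$, induction-deduction proves no unseen member of $W$.*
3. *For each sequence $a_n\to0$, some distribution on $W$ has $L_n\ge a_n$ for all large $n$.*

## 6 Discussion

Finite describability of the target is one reason for induction to succeed. Theorem 5 identifies another: the statements observed admit only boundedly many incompatible alternatives. Theories of a given length can then be pooled at constant cost, so few specialized theories remain competitive. For Π₁ truth this gives rate 1/n, although every output is incomplete and the outputs may grow without bound.

The results concern sample size and do not remove the provability oracle. They also do not say that $A_n$ is true, only that its Π₁ consequences are.

Finally, BST allow any classical notation, while our upper bounds assume a tight one or a prefix-free counterpart (Appendix B.1). Theorem 7 excludes a proof valid for all notations. The behaviour of a given conventional syntax, with numerals costing more than one bit per binary digit, is left open.

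## A State of the art and definitions

### A.1 Logical notations

Conjunctions and disjunctions of Π₁ sentences count as Π₁, and likewise for Σ₁. We use the following standard facts (Hájek & Pudlák, 1993).

- PA proves every true Σ₁ sentence. Hence the Π₁ theorems of a consistent extension of $\mathfrak Z$ are true.
- If $\mathfrak Z$ is 1-consistent, it is consistent with the set of all true Π₁ sentences.
- Each consistent r.e. extension of $\mathfrak Z$ leaves some true Π₁ sentence unproved.
- There is a Π₁ truth predicate for Π₁ sentences whose Tarski equivalences are provable in PA.

The next two lemmas are variants of classical constructions (Mostowski, 1961; Kripke, 1962; Jensen & Ehrenfeucht, 1976). We prove the forms needed.

**Lemma 1:** *For each r.e. set $B$ there is a computable family of Π₁ sentences $h_u$ such that $h_u$ is true exactly when $u\notin B$. Moreover, for $u\notin B$, we have $\mathfrak Z+\{h_v:v\notin B,\ v\ne u\}\nvdash h_u$.*

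**Proof:** Using the recursion theorem, let $h_u$ say that the following machine never prints $u$. It prints the elements of $B$. In parallel, it looks for a finite set $I$ with no element printed so far, an index $u\notin I$, and a $\mathfrak Z$-proof of $\bigwedge_{v\in I}h_v\to h_u$. On finding them, it prints $u$ and halts.

If it halted, PA would verify the complete run and prove $\bigwedge_{v\in I}h_v\wedge\neg h_u$, making $\mathfrak Z$ inconsistent. So the search never succeeds, which gives both claims. □

**Lemma 2:** *Let $Y\supseteq\mathfrak Z$ be consistent and r.e., and let $q\ge1$. There are Σ₁ sentences $\rho_1,\dots,\rho_q$, each consistent with $Y$ and pairwise incompatible over $\mathfrak Z$. If $\mathfrak Z$ is not 1-consistent, they can be chosen equivalent over $\mathfrak Z$ to Π₁ sentences.*

**Proof:** Using the recursion theorem, let $\rho_j$ say that the following machine halts with output $j$. It searches for a $Y$-proof of some $\neg\rho_j$ and outputs the first such $j$. Success would make $Y$ inconsistent, so no such proof exists.

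If $\mathfrak Z$ proves a false Σ₁ sentence, let the machine also search for a witness to it, and output 1 on finding one. The preceding argument is unchanged. Now $\mathfrak Z$ proves that the machine halts, so $\rho_j$ is equivalent to $\bigwedge_{i\ne j}\neg\rho_i$. □

### A.2 Algorithmic information theory

See Li & Vitányi (2008). Sentences and integers are identified with strings. An integer $d\ge0$ has a self-delimiting code of length at most $2\log(d+1)+1$.

A string is *compressible* if its plain Kolmogorov complexity is less than its length. The compressible strings form an r.e. set, and incompressible strings exist in every length.

The *universal semimeasure* $\mathbf m$ is positive, approximable from below, and has total mass at most 1. Up to a constant factor, it dominates every nonnegative function with the last two properties.

## B Proof details

### B.1 Proof of Theorem 1

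We work in a setting that also serves for Theorem 5. Let $\Gamma$ be an r.e. set of sentences, and let $G\subseteq\Gamma$ be such that $\Gamma\setminus G$ is r.e. and contains $\bot$. Call $p$ *correct* if every sentence of $\Gamma$ that it proves lies in $G$. Correct descriptions are consistent, and the incorrect ones form an r.e. set. Assume:

> (∗) For each uniformly r.e. family $(V_x)$ of subsets of $\Gamma$, there is a constant $a_1$ such that, whenever $V_x\subseteq G$, some correct description of length at most $|x|+a_1$ proves $V_x$.

For Theorem 1, take $\Gamma=\Pi_1$ and let $G$ consist of its true members. "Correct" then means "consistent". To check (∗), consider the sentence "every sentence enumerated into $V_x$ is true". It is an instance of one fixed Π₁ formula, so by tightness it has a description of length $|x|+O(1)$. It proves each member of $V_x$. If $V_x\subseteq G$, it is true and hence consistent with $\mathfrak Z$.

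In the general setting, define $c$ and $\mathrm{Sol}_t$ using correct descriptions.

**Lemma 3 (pooling):** *There is an integer $a\ge0$ with the following property. For all $0\le d\le m$, some correct description of length at most*
$$m-d+2\log(d+1)+a$$
*proves every $e\in\Gamma$ that is proved by at least $2^d$ correct descriptions of length at most $m$.*

**Proof:** Let $N<2^{m+1}$ be the number of incorrect descriptions of length at most $m$, and put $u=\lfloor N/2^d\rfloor$. Let $x$ be the self-delimiting code of $d$, followed by $u$ written in exactly $m+1-d$ bits. From $x$ one recovers $d$, $u$ and $m$.

Define $V_x$ by the following procedure.

1. Enumerate incorrect descriptions of length at most $m$ until $u2^d$ have appeared, and discard them.
2. Enumerate every $e\in\Gamma$ proved by at least $2^d$ of the remaining descriptions of length at most $m$.

This defines a uniformly r.e. family, with $V_x$ empty if $x$ is malformed or step 1 never ends.

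For our $x$, no correct description is discarded, so $V_x$ contains all the required sentences. Fewer than $2^d$ incorrect descriptions remain. Hence every member of $V_x$ is proved by at least one correct description, and $V_x\subseteq G$. Apply (∗), noting that $|x|\le m-d+2\log(d+1)+2$. □

**Part 1.** The lower bound is immediate. For the upper bound, apply Lemma 3 with $d=0$ and $m=\max_{e\in S}c(e)$.

**Part 2.** For $e\in G$, define the *candidates*
$$\mathcal C_t(e)=\{p\text{ correct}:\ p\vdash e,\ |p|\le c(e)+a+t\}.$$
Put $m=c(e)+a+t$ and $d=\lfloor\log|\mathcal C_t(e)|\rfloor$, so that $0\le d\le m$. The description given by Lemma 3 proves $e$, so its length is at least $c(e)$. Therefore
$$d\le t+2a+2\log(d+1).$$
Since $2\log(d+1)\le d/2+3$, this gives $d\le2t+4a+6$. Substituting back,
$$|\mathcal C_t(e)|<2^{d+1}\le2^{t+2a+1}(2t+4a+7)^2\le b\,(t+1)^2\,2^t,\tag{1}$$
where $b=2^{2a+1}(4a+7)^2$. If $e^*$ maximizes $c$ on $S$, part 1 gives
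$$\mathrm{Sol}_t(S)\subseteq\mathcal C_t(e^*).\tag{2}$$
Together, (1) and (2) prove part 2.

**Part 3.** Put $e^*$ in $S_0$. For each $p\in\mathcal C_0(e^*)$ that does not prove $S$, add one member of $S$ that it fails to prove. At least one candidate proves $S$, so $|S_0|\le b$. By (2), the shortest solutions for both $S$ and $S_0$ lie in $\mathcal C_0(e^*)$. A member of this set proves $S_0$ exactly when it proves $S$. □

**Remark:** Lemma 3, and hence the upper bounds, also hold when descriptions are the halting programs of an optimal prefix-free machine that outputs r.e. indices. Write $KP$ for prefix complexity. By the coding theorem, there are at most $2^{m-KP(m)+O(1)}$ such programs of length at most $m$. If there are fewer than $2^d$, the empty axiom set suffices. Otherwise $u$ fits in $m-KP(m)-d+O(1)$ bits. Prefixing a shortest program for $m$ and the code of $d$ gives a self-delimiting string of the required length.

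### B.2 Proof of Theorem 2

**Step 1: the tail bound.** Put $H=b(t+1)^22^t$. Give example $e_i$ the key $Y_i=c(e_i)+U_i$, where the $U_i$ are uniform on $[0,1)$ and independent of everything else. The keys have a continuous distribution. Thus, with $v(y)=P(Y_1>y)$, the variable $v(Y_1)$ is uniform on $[0,1]$.

The example with the largest key maximizes $c$. By (2) and symmetry, $P(L_{n,t}>\epsilon)$ is at most $n$ times the probability of the following event: $Y_1$ is the largest key, and some $p\in\mathcal C_t(e_1)$ with $L(p)>\epsilon$ proves $e_2,\dots,e_n$.

Condition on $(e_1,U_1)$, write $v=v(Y_1)$, and fix $p\in\mathcal C_t(e_1)$ with $L(p)>\epsilon$. Each other example must have a smaller key and be proved by $p$. These events are independent, and each has probability at most $1-\max(v,\epsilon)$. By (1),
$$P(L_{n,t}>\epsilon)\le nH\int_0^1(1-\max(v,\epsilon))^{n-1}\,dv=H\bigl(1+(n-1)\epsilon\bigr)(1-\epsilon)^{n-1}.$$

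**Step 2: the expectation.** Step 1 gives $P((n-1)L_{n,t}>z)\le H(1+z)e^{-z}$ for $z>0$. Integrate, using the trivial bound 1 below $z_0=\ln H+\ln(2+\ln H)$:
$$(n-1)\,\mathbb EL_{n,t}\le z_0+H(2+z_0)e^{-z_0}\le z_0+2.$$
Since $L_{n,t}\le1$, we obtain $n\,\mathbb EL_{n,t}\le z_0+3=t\ln2+O(\log(t+2))$.

**Step 3: sharpness.** Apply Lemma 1 with $B=\emptyset$, indexing the sentences by finite sets $F$ of strings. The list
$$V_y=\{h_F:\ y\in F\subseteq\{0,1\}^{|y|}\}$$
is finite and computable from $y$. Using the truth predicate, its conjunction is PA-equivalent to an instance of one fixed formula. By tightness, it has a description $p_y$ of length at most $|y|+a'$.

Put $s=t-a'$ and $\theta=2^{-(s-j)/n}$. Let $M$ be the law of $h_F$, where $F$ contains each string of length $s$ independently with probability $\theta$. By Lemma 1, $p_y\vdash h_F$ exactly when $y\in F$. Hence $L(p_y)=1-\theta$ for each $y$ of length $s$.

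The $2^s$ events $p_y\vdash\mathfrak E_n$ are independent, each with probability $\theta^n=2^{j-s}$. With probability at least $1-\exp(-2^j)$, one of them occurs. The corresponding $p_y$ is consistent and has length at most $t$, so it belongs to $\mathrm{Sol}_t(\mathfrak E_n)$. □

### B.3 Proof of Theorem 3

The first case is the usual argument for a finite target. Let $p^*$ be the first consistent description that proves the support. Each of the finitely many earlier consistent descriptions $p$ has $L(p)>0$. Summing over them, $\mathbb EL_n\le P(A_n\ne p^*)\le\sum_p(1-L(p))^n$.

In the second case, the upper bound is Theorem 2. For the lower bound, suppose that $k\,\mathbb EL_k\le\eta<1/5$ for all $k\ge n_0$. We have $A_{k+1}\ne A_k$ exactly when $A_k\nvdash e_{k+1}$. Thus, for $n\ge n_0$,
$$P(A_{2n}\ne A_n)\le\sum_{k=n}^{2n-1}\mathbb EL_k\le\eta.$$
By symmetry, the same bound holds with $A_n$ replaced by the output on $e_{n+1},\dots,e_{2n}$. Two independent copies of $A_n$ therefore agree with probability at least $1-2\eta$. Hence some description $p_n$ satisfies $P(A_n=p_n)\ge1-2\eta$.

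It follows that $P(A_{2n}=p_n)\ge1-3\eta>2\eta$, which forces $p_{2n}=p_n$. So one consistent $p$ satisfies $(1-L(p))^{2^kn_0}\ge1-2\eta$ for all $k$. Then $L(p)=0$, contrary to the hypothesis. □

### B.4 Proof of Theorem 4

Fix a positive rational $\mu$ below the $\mathbf m$-mass of the true Π₁ sentences, and put $N_n=\lceil4\mu^{-n}\rceil$. Give an $n$-tuple of Π₁ sentences the weight $\prod_i\mathbf m(e_i)$. For each $n$, these weights sum to at most 1.

Using the recursion theorem, let $f_{n,i}$, for $1\le i\le N_n$, be the Π₁ sentence saying that the following machine never prints $(n,i)$. The machine searches for a pair $(n,i)$ and a finite set of unmarked $n$-tuples, of total weight greater than $\mu^n/2$, each of which proves $f_{n,i}$ over $\mathfrak Z$. Whenever it finds them, it prints $(n,i)$, marks those tuples, and continues.

For each $n$, it acts at most $2\mu^{-n}\le N_n/2$ times. So at least half of the $f_{n,i}$ are true.

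A marked tuple proves a false Π₁ sentence, so tuples of true sentences are never marked. Consequently, if $f_{n,i}$ is true, the true tuples proving it have total weight at most $\mu^n/2$. Under $M_*$ this gives $P(\mathfrak Z+\mathfrak E_n\vdash f_{n,i})\le1/2$.

By universality, $M_*(f_{n,i})\ge\gamma\,\mathbf m(n)/N_n$ for every true $f_{n,i}$, with a constant $\gamma>0$. Summing over $i$ gives
$$D_n\ge\gamma\,\mathbf m(n)/4.$$

Let $n_k$ be the least $n$ with $r(n)\le2^{-k}$. This sequence is computable, so $\mathbf m(n_k)=\Omega(k^{-2})$. Since $D_n$ is nonincreasing, for $n_{k-1}\le n<n_k$ we get $D_n/r(n)=\Omega(2^k/k^2)$. □

### B.5 Proof of Theorem 5

**Finite width.** Let $\rho_1,\dots,\rho_w\in\Gamma$ attain the width. We may assume $w\ge1$, since otherwise there is no admissible $M$. Put
$$G_j=\{e\in\Gamma:\ \mathfrak Z+\rho_j+e\text{ is consistent}\}.$$
The set $\Gamma\setminus G_j$ is r.e. and contains $\bot$.

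Each $G_j$ is closed under conjunction. Otherwise, for some $e,e'\in G_j$, we could replace $\rho_j$ by $\rho_j\wedge e$ and $\rho_j\wedge e'$ and exceed the width. Hence $\mathfrak Z+\rho_j+G_j$ is consistent. Every description of a subset of $G_j$ is thus correct for $G_j$, and optimality gives (∗).

Every consistent $p$ is correct for some $G_j$. Otherwise it proves a sentence of $\Gamma\setminus G_j$ for each $j$. The conjunction of these sentences is a consistent member of $\Gamma$ incompatible with every $\rho_j$, again exceeding the width.

Let $c_j$ and $\mathrm{Sol}^j_t$ be the quantities of Appendix B.1 for $G_j$, with $\mathrm{Sol}^j_t(S)$ empty unless $S\subseteq G_j$. Since $c\le c_j$, we have
$$\mathrm{Sol}_t(S)\subseteq\bigcup_{j\le w}\mathrm{Sol}^j_t(S).$$
Step 1 of Appendix B.2 applies to each $j$, after giving examples outside $G_j$ the key $U_i-1$ and no candidates. A union bound over $j$ gives the tail bound, and Step 2 gives the expectation.

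**Infinite width.** Fix $q$ and $N>n$. Choose consistent, pairwise incompatible sentences $\rho_y\in\Gamma$ indexed by $y\in\{1,\dots,q\}^N$, and put
$$e_{i,j}=\bigvee_{y:\,y_i=j}\rho_y.$$
Let $M_y$ be the law of $e_{i,y_i}$ for uniform $i\le N$. Its support follows from $\rho_y$, so it is consistent.

A consistent theory proves at most one $e_{i,j}$ for each $i$. Draw $y$ uniformly. At least $N-n$ indices $i$ are unseen, and for these $y_i$ is uniform given the sample. The average expected loss is thus at least $(1-n/N)(1-1/q)$. Let $N$ and $q$ tend to infinity. □

### B.6 Proof of Theorem 6

The weights follow the usual construction for slow rates (Devroye *et al.*, 1996). Put $r_0=1$ and $n_0=0$. For $k\ge1$, choose $n_k>n_{k-1}$ with $a_{n_k}\le r_{k-1}/20$, and set
$$r_k=\min\{r_{k-1}/2,\ 1/(2n_k)\},\qquad w_k=r_{k-1}-r_k.$$
Then $\sum_kw_k=1$ and $w_k\ge10a_{n_k}$.

**Step 1: the sentences.** Suppose true Π₁ sentences $\pi_1,\dots,\pi_{k-1}$ have been chosen. Apply Lemma 2 to $\mathfrak Z+\pi_1+\dots+\pi_{k-1}$, obtaining sentences $\rho_y$ for $y\in\{0,1\}^{2n_k}$. Put
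$$\sigma_{k,i}^\beta=\bigvee_{y:\,y_i=\beta}\rho_y.$$
Choose $m_k$ such that each consistent set $\{\pi_1,\dots,\pi_{k-1},\rho_y\}$ has a description of length at most $m_k$.

There are finitely many consistent theories $\mathfrak Z+T_p+\neg\sigma_{k,i}^\beta$ with $|p|\le m_k$. Each leaves some true Π₁ sentence unproved. Let $\pi_k$ be the conjunction of these sentences. For $|p|\le m_k$ we then have
$$p\vdash\pi_k\vee\sigma_{k,i}^\beta\iff p\vdash\sigma_{k,i}^\beta.\tag{3}$$

**Step 2: the distribution.** For a family of bits $x=(x_{k,i})$, let $M_x$ draw the index $(k,i)$ with probability $w_k/(2n_k)$ and return the true sentence $\pi_k\vee\sigma_{k,i}^{x_{k,i}}$. Choose the bits independently and uniformly.

With probability at least $1-n_kr_k\ge1/2$, the first $n_k$ draws avoid all blocks after the $k$-th. In that case one of the sets $\{\pi_1,\dots,\pi_{k-1},\rho_y\}$ proves the sample, so $|A_{n_k}|\le m_k$. By (3) and consistency, $A_{n_k}$ proves at most one of the two possible sentences at each index $(k,i)$. At least half of these indices are unseen, and their bits are uniform given the sample.

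Let $R_k(x)\in[0,1]$ be the expected fraction of block $k$ left unproved at time $n_k$ under $M_x$. We have shown that $\mathbb E_xR_k\ge1/8$. By the reverse Fatou lemma, some $x$ has $\limsup_kR_k(x)\ge1/8$. For this $x$ and infinitely many $k$, we have $\mathbb EL_{n_k}\ge w_k/10\ge a_{n_k}$. □

### B.7 Proof of Theorem 7

**Step 1: expensive sentences.** Apply Lemma 1 to the set $B$ of compressible strings. We claim that there is a constant $a_0$ such that every consistent $p$ proving $h_x$ has $|p|\ge|x|-a_0$.

This is Chaitin's argument. Suppose $\delta=|x|-|p|>0$. From $p$ and $\delta$, search for a string $y$ of length $|p|+\delta$ with $p\vdash h_y$. The string found is incompressible, yet it has complexity at most $|p|+2\log(\delta+1)+O(1)$. Hence $\delta$ is bounded.

**Step 2: the notation.** Fix a self-delimiting list code $\langle F\rangle$ for finite sets of strings, such that removing an element $u$ saves more than $|u|$ bits. The new notation has two kinds of descriptions:

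- $0\,p\,0^{g(|p|)}$ describes $T_p$;
- $1\,\langle F\rangle\,x$ describes $\{h_u:u\in F\cup\{x\}\}$.

All other strings describe $\{\bot\}$. Decoding is effective because $m+g(m)$ is computable and strictly increasing. This proves part 1.

**Step 3: the set W.** Choose incompressible strings $x_1,x_2,\dots$, of increasing lengths greater than $a_0$, such that
$$g(|x_k|-a_0)>|\langle\{x_1,\dots,x_{k-1}\}\rangle|+a_0.$$
Put $W=\{h_{x_k}:k\ge1\}$.

Consider a sample with index set $S$ and longest index $x_k$. By Step 1, the consistent description $1\langle S\setminus\{x_k\}\rangle x_k$ is shorter than every consistent description of the first kind that proves $h_{x_k}$. So the output has the form $1\langle F\rangle x$.

By consistency, $F\cup\{x\}$ is disjoint from $B$. By Lemma 1, it contains $S$. By minimality, $F\subseteq S$. Also $x\in S$, since otherwise $F=S$ and the description displayed above would be shorter. The output axioms are therefore exactly the sample, and Lemma 1 gives part 2.

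**Step 4: slow rates.** Choose increasing integers $N_k$ such that $a_n\le2^{-k-1}$ for $n\ge N_k$. Split $W$ into blocks of sizes $2N_{k+1}$, for $k\ge1$, and spread mass $2^{-k}$ uniformly over block $k$. For $N_k\le n<N_{k+1}$, at least half of block $k$ is unseen. Hence $L_n\ge2^{-k-1}\ge a_n$. □
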